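# Update the Body and Spare the Tail: Minimax Rates for Private Query Answering with Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Private multiplicative weights (PMW) answers very many adaptively chosen queries about a sensitive dataset, provided that the queries are bounded. If they only have finite variance, clipping them before running PMW degrades the guarantee from $n^{-1/2}$ to $n^{-1/4}$. We determine the optimal error for heavy-tailed queries. Our mechanism ranks points by a second-moment score, privately cuts the ranking into a body and a tail, and updates only the body. Given $n$ records from a universe of size $N$, it answers $k$ adaptive, unbounded queries under pure $\epsilon$-differential privacy. A query with $p$-th moment scale $\sigma_p$ has error

$$O\Big(\sigma_p\,(\Lambda/n)^{\min\{1/2,\,1-1/p\}}\Big),\qquad \Lambda=O\big(\log(nN)\log(nk)/\epsilon\big).$$

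This holds for all $p\ge1$ at once, without knowledge of the location, scale or tail of any query. For $k,N\ge n^3$, we prove a lower bound that matches up to an absolute constant, for every $p$ and for every tail profile.

## 1 Introduction

Answering statistical queries is a basic task in private learning: counts, losses and gradient coordinates are all averages over records. PMW [11] maintains a synthetic dataset and spends privacy budget only when that dataset must be corrected. Its error is of order $n^{-1/2}$, and it depends only logarithmically on the number of queries and on the size of the universe.

This guarantee scales with the range of the queries. Losses and gradients are often heavy-tailed, so their range is far larger than their typical size. Clipping shrinks the range but introduces bias, and balancing the two loses a polynomial factor in $n$.

Rare events show where the difficulty lies. A heavy-tailed query may get much of its mean from a few records, so those records must be counted with small *relative* error. Ghazi et al. [9] studied relative error for a fixed workload. Their additive term is polylogarithmic under approximate privacy but of order $\sqrt n$ under pure privacy, and they left this gap open. We therefore ask: *what is the optimal error for privately answering many heavy-tailed queries, and can it be attained when the queries are adaptive and their tails are unknown?*

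We answer this question with **Body–Tail PMW (BT-PMW)**. It treats body and tail separately, as Sha et al. [18] proposed for private SGD. They rank samples by a noisy second-moment score of their normalized gradients, split the ranking into a body and a tail, and clip the two groups differently. We apply a similar split to the corrections of PMW. A point's score grows with the accumulated second moment of the corrections it has taken part in. Each correction is kept in full on the body and clipped to zero on the tail, so only the body pays for it. We draw the cut from an exponential mechanism with a Pareto prior, and show that with high probability no record ever exhausts its budget.

Our contributions are as follows.

- We bound the error of every query by the $\ell_1$ norm of its large values plus $\sqrt\Lambda$ times the $\ell_2$ norm of the rest, divided by $n$. The bound holds under both pure and approximate privacy.
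- We prove a matching lower bound for every tail profile when $\delta\le1/N$ and $k,N\ge n^3$. It holds even for queries fixed in advance.
- We derive the minimax rate for every moment class. Counting queries are a special case, and there our bounds close the pure-privacy gap of [9] up to a constant.

## 2 Related Work

**Private estimation with heavy tails.** For one query, the privacy cost under a $p$-th moment bound is $(\epsilon n)^{-(1-1/p)}$ [1]. Multivariate estimators pay polynomially in the dimension [12], which here is the number of queries. Feldman and Steinke [6] obtain errors that scale with the standard deviation in adaptive data analysis. Their benchmark is the population mean, whereas ours is the sample mean when queries are adaptive. Our equation for the clipping threshold comes from tuning-free Huber estimation [19].

**Query release.** Lyu and Talwar [14] show that the PMW rate is optimal for bounded queries under approximate privacy. Fitzsimons [8] attains the square-root rate under pure privacy for a fixed bounded workload. Nikolov and Tang [17] give workload-dependent additive error for adaptive queries. Benstaali et al. [3] adapt the PMW step size to the variance.

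The closest work is PREM [9], which peels the universe in $O(\log n)$ stages. Applying it to the level sets of heavy-tailed queries requires a fixed workload and inherits the losses in Table 1.

**Individual privacy accounting.** Charging a record only for tests that involve it and fire is due to Kaplan, Mansour and Stemmer [13]; see also [5, 7, 9]. Our step from moment bounds to pure privacy uses sparse noise on the input. It is related to the sparse surrogates of [8] and the input smoothing of Zou [20]. Our potential is a reweighted power divergence [2], with a second-order penalty as in [4]. The main new ingredient is the random cut, which keeps every record within budget without a peeling stage. The cut resembles the split in [18], but we use none of that paper's theorems.

## 3 Preliminaries

### 3.1 Notations

The universe $X$ has $N\ge2$ points. A dataset $D=(z_1,\dots,z_n)$ has histogram $h\in\mathbb N^X$. For a query $q:X\to\mathbb R$, write

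$$q[D]=(q(z_1),\dots,q(z_n)),\qquad q(D)=\frac1n\sum_i q(z_i),\qquad \sigma_p(q)=\min_{\mu\in\mathbb R}\Big(\frac1n\sum_i|q(z_i)-\mu|^p\Big)^{1/p}.$$

An analyst asks $k$ queries, each of which may depend on earlier answers. The answer to $q$ is $\hat q$. Logarithms are natural.

**Definition 3.1 (Differential Privacy).** A mechanism is $(\epsilon,\delta)$-DP if $\mathbb P_D(E)\le e^\epsilon\,\mathbb P_{D'}(E)+\delta$ for every analyst, every set $E$ of transcripts, and all $D,D'$ that differ in one record. It is *pure* if $\delta=0$.

**Definition 3.2 (Body–Tail Norm).** For a real vector $y$ and $\Lambda>0$, let

$$K_\Lambda(y)=\min_{y=y^{\rm body}+y^{\rm tail}}\ \sqrt\Lambda\,\|y^{\rm body}\|_2+\|y^{\rm tail}\|_1 .$$

This is the classical $K$-functional between $\ell_1$ and $\ell_2$.

### 3.2 Assumptions

Fix $\epsilon\in(0,1]$, $\delta\in[0,1/2]$ and a failure probability $\beta\in(0,1/2]$. The mechanism uses the parameters

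$$M=\lceil 64n^6/\beta^2\rceil,\qquad L=\log(MN),\qquad \kappa=\frac{\log M}{2L},\qquad T=7(k+M),$$

$$\lambda=\max\Big\{\frac\delta3,\frac{\beta}{8N}\Big\},\qquad \ell=\log\frac1\lambda,\qquad \gamma=\frac{\epsilon}{8\sqrt{\ell L}},\qquad w=\frac{4\ell}{\epsilon}.$$

They satisfy $1<\ell\le L$ and $\kappa<1/2$. The error is governed by

$$\Lambda=\frac{5\log T}{\gamma}=O\left(\frac{\sqrt{\log(nN/\beta)\,\log\min\{N/\beta,\,1/\delta\}}\ \log(nk/\beta)}{\epsilon}\right).$$

**Assumption 3.1 (Sample Size).** $n\ge200\Lambda$.

We assume nothing about the queries.

## 4 Heavy-tailed Queries with Minimax Lower Bounds

We first consider the standard approach. Suppose that each query has $p$-th absolute moment at most one. Clipping at $c$ and running a mechanism for bounded queries gives error $O(c^{1-p}+c\sqrt{\Lambda/n})$. The best $c$ yields $(\Lambda/n)^{(p-1)/(2p)}$.

**Table 1.** Results for $k,N\ge n^3$ and constant $\beta$, up to constants. Each row uses the $\Lambda$ of its privacy notion.

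| Measure | Method | Privacy | Queries | Bound |
|---|---|---|---|---|
| Error under a $p$-th moment | Clipping and [11] | approximate | adaptive | $(\Lambda/n)^{(p-1)/(2p)}$ |
| | Clipping and [8] | pure | fixed | $(\Lambda/n)^{(p-1)/(2p)}$ |
| | **BT-PMW** | both | adaptive | $(\Lambda/n)^{\min\{1/2,1-1/p\}}$ |
| | **Lower bound** | $\delta\le1/N$ | fixed | $(\Lambda/n)^{\min\{1/2,1-1/p\}}$ |
| Additive error of counts at relative error $\zeta$ | PREM [9] | approximate | fixed | $\tilde O(\Lambda\log^{3/2}(n)\log(1/\delta)/\zeta)$ |
| | PREM [9] | pure | fixed | $\tilde O(\sqrt{n\Lambda}/\zeta)$ |
| | **BT-PMW** | both | adaptive | $\Lambda/\zeta$ |

The next theorem identifies the error to aim for. All proofs are in the appendix.

**Theorem 4.1 (Lower Bound for Every Tail Profile).** There are absolute constants $n_0$ and $c_1\in(0,1]$ such that the following holds. Let $\Lambda_0=\log N\log k/\epsilon$. Suppose that $n\ge\max\{n_0,\Lambda_0\}$, $k,N\ge n^3$ and $\delta\le1/N$.

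For every $y\in\mathbb R^n$, there are $k$ fixed queries and a family of datasets on which every query satisfies $|q(z_i)|=|y_i|$ for all $i$. Every $(\epsilon,\delta)$-DP mechanism has, on some dataset of this family,

$$\mathbb P\Big(\max_q|\hat q-q(D)|\ge c_1K_{\Lambda_0}(y)/n\Big)\ge\frac12 .$$

**Remark 4.1.** The choice $y=\mathbf 1$ recovers Hardt's bound $\sqrt{\Lambda_0/n}$ for bounded queries [10]. Our proof is a weighted version of that random-query argument.

## 5 Body–Tail PMW with Private Tail Identification

For each $z\in X$, the mechanism stores a synthetic mass $\nu(z)$ and an accumulated second moment $r(z)$. The *tail score* and the *active set* are

$$W(z)=\Big(\frac{M e^{r(z)}}{\nu(z)}\Big)^{\kappa},\qquad A=\{z:\nu(z)\le M,\ W(z)\le M\}.$$

A point has a high score if it has taken part in many corrections without gaining mass. Active points satisfy

$$1\le e^{\kappa r(z)}\le W(z)\le M,\qquad\text{and hence}\qquad r(z)\le 2L. \tag{1}$$

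The *body* at cut $\theta$ is $S_\theta=\{z\in A:W(z)\le\theta\}$, and the other active points form the *tail*. Write

$$\langle h,\varphi\rangle=\sum_i\varphi(z_i),\qquad \langle\nu,\varphi\rangle=\sum_{z\in A}\nu(z)\varphi(z).$$

The normalized clipping map is $\chi_c(s)=\max\{-1,\min\{1,s/c\}\}$ for $c>0$, and $\chi_0(s)=\operatorname{sign}(s)$.

**Algorithm 1: BT-PMW**

*Initialization.* Set $\nu\equiv1/N$ and $r\equiv0$. If $\lambda=\delta/3$, set $G\equiv0$. Otherwise, draw independent $G_{z,j}$ for $z\in X$ and $j\in\{\pm1\}$, with $\mathbb P(G_{z,j}=i)=(1-\lambda)\lambda^i$ for $i=0,1,\dots$. Keep $G$ secret.

*Test*$(\varphi)$, for $\varphi:X\to[-1,1]$:

1. Put $u=\varphi/8$, and define pointwise
$$\xi=(h-\nu)u-2(h+\nu)u^2,\qquad a=\gamma(u-2u^2),$$
$$x(z)=\gamma\xi(z)+\sum_{j=\pm1}G_{z,j}\big(jwa(z)-w^2a(z)^2\big).$$
2. Let $F(\theta)=\exp\big(\sum_{z\in S_\theta}x(z)\big)$ and $Z=\int_1^\infty2\theta^{-3}F(\theta)\,d\theta$.
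3. With probability $T/(T+Z)$, **pass** and change nothing.
4. Otherwise **update**. Draw $\theta\ge1$ with density $2\theta^{-3}F(\theta)/Z$. For each $z\in S_\theta$, set $\nu(z)\leftarrow\nu(z)e^{u(z)}$ and $r(z)\leftarrow r(z)+u(z)^2$.

*Answer*$(q)$:

1. Let $m$ be the smallest $\nu$-weighted median of $q$ on $A$, or $0$ if $A$ is empty.
2. Let $c\ge0$ be minimal with $\langle\nu,\chi_c(q-m)^2\rangle\le20\Lambda$. Put $\psi=\chi_c(q-m)$.
3. Run Test on each of
$$\psi,\quad-\psi,\quad\psi^2,\quad-\psi^2,\quad 1,\quad-\mathbf 1\{q\ge m\},\quad-\mathbf 1\{q\le m\}.$$
As soon as one of them updates, return to step 1.
4. If all seven pass, output $\hat q=m+c\langle\nu,\psi\rangle/n$.

After $T$ tests in total, the mechanism stops testing and answers $0$ to all remaining queries.

Each test is an exponential mechanism [15] over the prefixes of the ranking by $W$. The variables $G$ are usually all zero and serve only to make the privacy pure. In real arithmetic, the total running time is $O(TN\log N)$.

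**Theorem 5.1 (Privacy Guarantee).** BT-PMW is $(\epsilon,\delta)$-DP. This includes $\delta=0$.

### 5.1 Tail Identification without Losing Records

Privacy relies on deactivating points that have been used too much. Accuracy requires that this not happen to actual records.

**Theorem 5.2 (Identification).** Under Assumption 3.1, for every dataset and analyst, the following hold together with probability at least $1-\beta$.

1. Every record of $D$ is active at all times.
2. All $k$ queries are answered before the limit of $T$ tests is reached.
3. Whenever Test$(\varphi)$ passes,

$$\langle h,\varphi\rangle-\langle\nu,\varphi\rangle\le\tfrac14\big(\langle h,\varphi^2\rangle+\langle\nu,\varphi^2\rangle\big)+8\Lambda. \tag{2}$$

**Remark 5.1.** The usual relative-entropy potential controls only the *average* of $r$ over the records. To control its maximum, we weight the potential by $W$. Progress then requires the weighted sum $\sum W\xi$ to be positive, whereas only the unweighted sum $\sum\xi$ has low sensitivity.

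The cut reconciles the two. If a prefix maximizes $\sum\xi$, then all of its suffixes have nonnegative sums, so its $W$-weighted sum is nonnegative too. With the Pareto prior, the private choice of prefix has nearly the same property in expectation.

### 5.2 Accuracy of Body–Tail PMW

**Theorem 5.3 (Accuracy).** On the event of Theorem 5.2, the following holds for every query $q$ that is asked. If $y\in\mathbb R^n$ differs from $q[D]$ in at most $\Lambda$ coordinates, then

$$\Big|\hat q-\frac1n\sum_iy_i\Big|\le\frac{132}{n}\,\min_{\mu\in\mathbb R}K_\Lambda(y-\mu\mathbf 1).$$

**Remark 5.2.** Take $y=q[D]$ and $\beta=1/4$. In the range of Theorem 4.1 we have $\Lambda=O(\Lambda_0)$. Hence, under Assumption 3.1, the minimax error over queries with a given tail profile is $\Theta(K_{\Lambda_0}/n)$, evaluated at that profile. One mechanism attains it for all profiles, and adaptivity costs only a constant factor.

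### 5.3 Uniform Bounds over Tail Classes

**Theorem 5.4 (Uniform Bounds).** Under Assumption 3.1, statements (i)–(iii) hold together with probability at least $1-\beta$.

(i) *Moments.* For every query and every $p\ge1$,
$$|\hat q-q(D)|\le264\,\sigma_p(q)\,(\Lambda/n)^{\min\{1/2,\,1-1/p\}}.$$

(ii) *Relative error.* For every query with values in $[0,1]$ and every $\zeta>0$,
$$|n\hat q-nq(D)|\le\zeta\, nq(D)+66^2\Lambda/\zeta .$$

(iii) *Gradients.* If the $d$ coordinates of $g:X\to\mathbb R^d$ are among the queries, then for every $p\in[1,2]$,
$$\|\hat g-g(D)\|_2\le264\,(\Lambda/n)^{1-1/p}\Big(\frac1n\sum_i\|g(z_i)-g(D)\|_2^p\Big)^{1/p}.$$

(iv) *Populations.* Suppose that the records are i.i.d., the queries are fixed in advance, and each satisfies $\mathbb E|q-\mathbb Eq|^p\le\sigma^p$ with $p\in[1,2]$. With probability at least $1-2\beta$, every answer satisfies $|\hat q-\mathbb Eq|\le268\,\sigma(\Lambda/n)^{1-1/p}$.

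In the range of Theorem 4.1 with $\beta=1/4$, bound (i) is optimal up to an absolute constant for every $p$. So is the additive term in (ii), for $\sqrt{\Lambda_0/n}\le\zeta\le c_1/8$.

**Remark 5.3.** Finite variance already gives the rate of bounded queries. In particular, sub-Weibull tails, the setting of [18], cost no logarithmic factor. By (iii), a first-order method can receive private gradients whose error depends only logarithmically on the dimension and the number of steps, at the price of the dependence on $N$.

## 6 Conclusion

A private split into body and tail lets PMW answer unbounded adaptive queries with error $O(K_\Lambda/n)$. This is minimax optimal for every tail profile when $\delta\le1/N$ and $k,N\ge n^3$. For larger $\delta$, our bound for $p\ge2$ has the form of the bounded-query lower bound of [14], but we do not prove a lower bound for general profiles there. As with PMW, the running time is polynomial in $N$ rather than in $\log N$.

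# Appendix

## A Preliminaries

### A.1 Properties

The function $K_\Lambda$ is a permutation-invariant norm. It is nondecreasing in each $|y_i|$, because a decomposition can be rescaled coordinatewise. Also $K_{s\Lambda}\ge\sqrt s\,K_\Lambda$ for $0<s\le1$.

**Fact A.1.**

(a) $K_\Lambda(\mathbf 1_S)=\min\{|S|,\sqrt{\Lambda|S|}\}$.

(b) $K_\Lambda(y)\le2\Lambda^{1-1/p}\|y\|_p$ for $p\in[1,2]$.

*Proof.* (a) The two trivial decompositions give the upper bound. For the lower bound, every decomposition satisfies $|S|\le\sqrt{|S|}\,\|y^{\rm body}\|_2+\|y^{\rm tail}\|_1$.

(b) Assume $y\neq0$, and put in the tail the coordinates whose absolute value exceeds $\tau=\|y\|_p\Lambda^{-1/p}$. Then $\|y^{\rm tail}\|_1\le\|y\|_p^p\tau^{1-p}$ and $\|y^{\rm body}\|_2^2\le\|y\|_p^p\tau^{2-p}$. Each of the two terms is therefore at most $\Lambda^{1-1/p}\|y\|_p$. ∎

### A.2 Theoretical tools

**Lemma A.1.**

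(a) $e^{v-v^2}\le1+v$ for $|v|\le1/2$.

(b) $e^{u+u^2}\le1+u+2u^2$ for $|u|\le1/8$.

(c) $(e^{\alpha s}-1)/\alpha\le e^s-1$ for $\alpha\in(0,1]$ and $s\in\mathbb R$.

Part (a) is standard, and (c) is convexity. Part (b) follows from $e^s\le1+s+\frac34s^2$ for $|s|\le1$, together with $(u+u^2)^2\le\frac{81}{64}u^2$.

**Lemma A.2 (Ville's inequality).** A nonnegative supermartingale with deterministic $Y_0$ satisfies $\mathbb P(\sup_tY_t\ge M)\le Y_0/M$.

**Lemma A.3 (Montgomery-Smith [16]).** There is an absolute constant $c_0\ge1$ such that, for independent uniform signs $\eta_j$, every $v\ne0$ and every $\tau>0$,

$$\mathbb P\Big(\sum_j\eta_jv_j\ge K_\tau(v)/c_0\Big)\ge e^{-c_0\tau}/c_0 .$$

## B Lower Bound for Every Tail Profile

*Proof of Theorem 4.1.* We may assume that $y_1\ge\dots\ge y_n\ge0$ and $y\ne0$. Set

$$g=\Big\lfloor\frac{\log N}{12\epsilon}\Big\rfloor,\qquad \tau=\frac{\log k}{2c_0},\qquad N'=\lfloor N/n\rfloor\ge \tfrac12N^{2/3}.$$

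For large $n_0$, we have $\log N/(24\epsilon)\le g\le n$ and $\tau\ge1$. Divide $[n]$ into $J=\lceil n/g\rceil$ consecutive blocks of size $g$, the last possibly shorter. Let $j(i)$ be the block of $i$, and let $v_j$ be the sum of $y$ over block $j$.

**Comparing norms.** Let $\bar y\in\mathbb R^{Jg}$ repeat each value $v_j/g$ exactly $g$ times. Spreading a decomposition of $v$ evenly over the blocks shows that $K_{g\tau}(\bar y)\le K_\tau(v)$. Since $y$ is sorted, $y_{i+g}\le\bar y_i$. Since $\tau\ge1$, we have $v_1\le K_\tau(v)$. Hence

$$K_{g\tau}(y)\le v_1+K_{g\tau}(\bar y)\le2K_\tau(v). \tag{3}$$

**The instance.** Identify $[n]\times[N']$ with a subset of $X$. For $x\in[N']^J$, let $D_x$ have records $z_i=(i,x_{j(i)})$. A random query is $q(i,s)=y_i\,\eta_{j(i),s}$ with independent uniform signs $\eta_{j,s}$, and is zero elsewhere on $X$. Draw $k$ such queries independently.

Suppose that $x$ and $x'$ differ in every coordinate. Then $n(q(D_x)-q(D_{x'}))$ is the sum of two independent copies of $\sum_j\eta_jv_j$. By Lemma A.3 and symmetry, it is at least $K_\tau(v)/c_0$ with probability at least $k^{-1/2}/(2c_0)$. So the probability that no query separates this pair by that amount is at most $\exp(-\sqrt k/(2c_0))$.

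There are at most $N^{2J}\le e^{96n}$ pairs, and $\sqrt k\ge n^{3/2}$. For large $n_0$, some choice of queries therefore separates all such pairs. Fix that choice.

**Decoding.** Draw $x$ uniformly and run the mechanism on $D_x$. Let $\hat x$ minimize $\max_q|\hat q-q(D_{\hat x})|$.

Fix $j$ and replace $x_j$ by $1$ in the input. This changes at most $g$ records and makes the output independent of $x_j$. Group privacy gives

$$\mathbb P(\hat x_j=x_j)\le e^{\epsilon g}\big(1/N'+g\delta\big)\le3N^{-7/12}.$$

There are at most $N^{1/3}$ blocks. So with probability at least $1-3N^{-1/4}\ge1/2$, the vectors $\hat x$ and $x$ differ in every coordinate.

In that case, the triangle inequality and the choice of $\hat x$ show that the error on $D_x$ is at least $K_\tau(v)/(2c_0n)$. By (3) and $g\tau\ge\Lambda_0/(48c_0)$, this is at least $c_1K_{\Lambda_0}(y)/n$. The probability bound holds on average over $x$, and hence for some fixed $x$. ∎

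## C Privacy Guarantee

*Proof of Theorem 5.1.* Fix the analyst's coins. The outcome of a test is either "pass" or the set $S_\theta$. The sequence $\omega$ of outcomes determines all states, queries, test functions and answers, and there are finitely many such sequences. Let $P_{h,G}$ be the law of $\omega$. It is defined for histograms of any size, with the public parameters held fixed.

Let $h'=h+j\mathbf 1_z$ with $j\in\{\pm1\}$, and let $G'$ be $G$ with $G_{z,j}$ increased by one. We compare the three laws $P_{h,G}$, $P_{h',G}$ and $P_{h,G'}$.

**One test.** Fix the earlier outcomes. Let $I=1$ if the outcome is a set containing $z$, and $I=0$ otherwise. Let $\pi$ be the probability that $I=1$ under $(h,G)$. Adding $s$ to $x(z)$ multiplies the probability of the outcome by

$$R(s)=\frac{e^{Is}}{1+\pi(e^s-1)}.$$

Put $v=jwa(z)$. Replacing $h$ by $h'$ adds $v/w$ to $x(z)$, and replacing $G$ by $G'$ adds $v-v^2$. Since $|a|\le\frac54\gamma|u|$ and $w\gamma\le1/2$, we have $|v|\le1/2$. Bernoulli's inequality and Lemma A.1(a) give

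$$\big(1+\pi(e^{v/w}-1)\big)^w\ge1+\pi w(e^{v/w}-1)\ge1+\pi v\ge1+\pi(e^{v-v^2}-1).$$

Therefore $R(v/w)^w\le e^{Iv^2}R(v-v^2)$.

**All tests.** Only active points are updated. By (1), every sequence $\omega$ satisfies $\sum_tI_tu_t(z)^2\le2L+1/64$. Hence $\sum_tI_tv_t^2\le4w^2\gamma^2L=w\epsilon/4$. Multiplying over the tests and taking $w$-th roots,

$$P_{h',G}(\omega)\le e^{\epsilon/4}\,P_{h,G}(\omega)^{1-1/w}\,P_{h,G'}(\omega)^{1/w}. \tag{4}$$

Note also that $\lambda^{-1/w}=e^{\epsilon/4}$.

**Case 1: $G$ is random.** Write $P_h=\mathbb E_GP_{h,G}$. The prior probability of $G'$ is $\lambda$ times that of $G$, so $\mathbb E_GP_{h,G'}(\omega)\le P_h(\omega)/\lambda$. Averaging (4) and applying Hölder's inequality gives $P_{h'}(\omega)\le e^{\epsilon/2}P_h(\omega)$. A replacement is one deletion followed by one insertion, so the mechanism is $(\epsilon,0)$-DP.

**Case 2: $G\equiv0$ and $\lambda=\delta/3$.** Write $P_h=P_{h,0}$. Summing (4) over an event $E$ and applying Hölder's inequality,

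$$P_{h'}(E)\le e^{\epsilon/4}P_h(E)^{1-1/w}\le e^{\epsilon/2}\max\{P_h(E),\lambda\}.$$

Applying this twice bounds the probability after a replacement by $e^\epsilon\max\{P_h(E),\lambda\}\le e^\epsilon P_h(E)+\delta$. ∎

## D Tail Identification without Losing Records

*Proof of Theorem 5.2.* We have $G\equiv0$ except with probability at most $\beta/4$. Condition on this, so that $x=\gamma\xi$. Define the potential

$$\Psi=\sum_{z\in X}W(z)\Big(\frac{h(z)}{\kappa}+\frac{\nu(z)}{1-\kappa}\Big).$$

**Step 1: one update.** At a point of $S_\theta$, the score $W$ is multiplied by $e^{\kappa(-u+u^2)}$. The product $W\nu$ is multiplied by $e^{(1-\kappa)u+\kappa u^2}$, which is at most $e^{(1-\kappa)(u+u^2)}$. By Lemma A.1(c) and (b), that point's term in $\Psi$ changes by at most

$$W\big[h(-u+2u^2)+\nu(u+2u^2)\big]=-W\xi .$$

So $\Psi$ decreases by at least $Q(\theta)=\sum_{z\in S_\theta}W(z)\xi(z)$, a quantity that may be negative.

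**Step 2: averaging over the cut.** Let $H(s)=\sum_{z\in S_s}\xi(z)$, so that $F=e^{\gamma H}$. By (1), $F(s)=1$ for $s<1$. A point $z\in S_\theta$ lies outside $S_s$ exactly when $s<W(z)$. Hence

$$Q(\theta)=\int_0^\theta\big(H(\theta)-H(s)\big)\,ds .$$

The inequality $(b-b')e^b\ge e^b-e^{b'}$ now gives

$$\gamma Q(\theta)F(\theta)\ge\theta F(\theta)-\int_0^\theta F(s)\,ds .$$

Integrate against $2\theta^{-3}d\theta$ on $[1,\infty)$. Since $F$ is bounded, Fubini's theorem applies and yields

$$\begin{aligned}\gamma\int_1^\infty2\theta^{-3}Q(\theta)F(\theta)\,d\theta&\ge\int_1^\infty2\theta^{-2}F(\theta)\,d\theta-\int_0^\infty\min\{1,s^{-2}\}F(s)\,ds\\&=\int_1^\infty\theta^{-2}F(\theta)\,d\theta-1\ \ge\ \frac Z2-1 .\end{aligned}$$

Conditionally on the past, one test therefore changes the potential by

$$\mathbb E[\Delta\Psi]\le-\frac{Z/2-1}{\gamma(T+Z)}\le-\frac{\mathbb P(\text{update})}{2\gamma}+\frac1{\gamma T}.$$

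Let $U_t$ count the updates among the first $t$ tests. Then

$$Y_t=\Psi_t+\frac{U_t}{2\gamma}+\frac{T-t}{\gamma T},$$

stopped after the last test, is a nonnegative supermartingale.

**Step 3: the potential stays below $M$.** Initially $W\equiv(MN)^\kappa=\sqrt M$. Assumption 3.1 gives $1/\kappa\le L\le\Lambda^2\le n^2$ and $1/\gamma\le n$. Thus

$$Y_0\le\sqrt M(n^3+2)+n\le2n^3\sqrt M\le\beta M/4 .$$

By Lemma A.2, $Y_t<M$ for all $t$, except with probability at most $\beta/4$.

On this event, every point with $h(z)\ge1$ has $W(z)<M$. Every point also has $M^\kappa\nu(z)^{1-\kappa}\le W(z)\nu(z)<M$, and so $\nu(z)<M$. This proves claim 1.

On the same event, there are fewer than $2\gamma M\le M/4$ updates. Each round of Answer uses at most seven tests and ends in an update or an answer. So at most $7(k+M/4)<T$ tests are made. This proves claim 2.

**Step 4: passed tests.** For $\theta\ge M$ we have $S_\theta=A$, so $Z\ge M^{-2}e^{\gamma H(M)}$. If $H(M)>\Lambda$, the test passes with probability at most $T/Z\le M^2T^{-4}$. By a union bound, the probability that this ever happens is at most $M^2T^{-3}\le1/T\le\beta/2$.

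Otherwise, every passed test has $\sum_{z\in A}\xi(z)\le\Lambda$. Since $h$ is supported on $A$, multiplying by $8$ gives (2). The three failure probabilities sum to at most $\beta$. ∎

## E Accuracy of Body–Tail PMW

*Proof of Theorem 5.3.* Consider the round in which $q$ is answered. All seven tests pass with the same $\nu$ and $A$. For $0\le\varphi\le1$, inequality (2) for $\varphi$ and for $-\varphi$ implies, respectively,

$$3\langle h,\varphi\rangle\le5\langle\nu,\varphi\rangle+32\Lambda,\qquad 3\langle\nu,\varphi\rangle\le5\langle h,\varphi\rangle+32\Lambda. \tag{5}$$

Put $f=y-m\mathbf 1$.

**The center.** The test of the constant $1$ gives $\langle\nu,1\rangle\ge0.6n-6.4\Lambda$. Since $m$ is a median, the two indicator tests show that at least $0.18n-8.32\Lambda$ records have $q\ge m$, and likewise for $q\le m$. Now $y$ differs from $q[D]$ in at most $\Lambda\le n/200$ coordinates. So at least $n/8$ coordinates of $y$ are at least $m$, and at least $n/8$ are at most $m$.

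For any $\mu$, at least $n/8$ coordinates therefore satisfy $|y_i-\mu|\ge|m-\mu|$. By Fact A.1(a), $K_\Lambda(y-\mu\mathbf 1)\ge|m-\mu|\sqrt{\Lambda n/8}$. Hence

$$K_\Lambda(f)\le K_\Lambda(y-\mu\mathbf 1)+|m-\mu|\sqrt{\Lambda n}\le4K_\Lambda(y-\mu\mathbf 1). \tag{6}$$

**The threshold.** Since $X$ is finite, $\langle\nu,\chi_c(q-m)^2\rangle$ is continuous in $c\ge0$ and tends to zero. So $\langle\nu,\psi^2\rangle\le20\Lambda$, with equality if $c>0$. By (5), $\langle h,\psi^2\rangle\le44\Lambda$, and $\langle h,\psi^2\rangle\ge5.6\Lambda$ if $c>0$. By (2) for $\pm\psi$, we get $|\langle h,\psi\rangle-\langle\nu,\psi\rangle|\le24\Lambda$.

Let $V=\sum_i\chi_c(f_i)^2$. Accounting for the changed coordinates,

$$V\le45\Lambda,\qquad V\ge4\Lambda\ \text{ if }c>0,\qquad\Big|\sum_i\chi_c(f_i)-\langle\nu,\psi\rangle\Big|\le26\Lambda. \tag{7}$$

**The error.** Write

$$\sum_iy_i-n\hat q=\sum_i\big(f_i-c\chi_c(f_i)\big)+c\Big(\sum_i\chi_c(f_i)-\langle\nu,\psi\rangle\Big),$$

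and take an optimal decomposition $f=f^{\rm body}+f^{\rm tail}$.

The first sum involves only coordinates with $|f_i|>c$. There are at most $V\le45\Lambda$ of them, and each contributes at most $|f_i|$ in absolute value. So this sum is bounded in absolute value by

$$\sqrt{45\Lambda}\,\|f^{\rm body}\|_2+\|f^{\rm tail}\|_1\le7K_\Lambda(f).$$

By (7), the second term is at most $26c\Lambda$ in absolute value. Suppose $c>0$. Since $|\chi_c(f_i)|\le|f_i^{\rm body}|/c+\min\{1,|f_i^{\rm tail}|/c\}$,

$$4\Lambda\le V\le\frac{2\|f^{\rm body}\|_2^2}{c^2}+\frac{2\|f^{\rm tail}\|_1}{c}.$$

One of the two terms on the right is at least $2\Lambda$. In either case, $c\Lambda\le K_\Lambda(f)$.

The total is at most $33K_\Lambda(f)$, and (6) completes the proof. ∎

## F Uniform Bounds over Tail Classes

*Proof of Theorem 5.4.*

(i) For $p\le2$, combine Theorem 5.3 with Fact A.1(b). For $p>2$, use $\sigma_2\le\sigma_p$.

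(ii) For $q$ with values in $[0,1]$, we have $K_\Lambda(q[D])\le\sqrt{\Lambda\, nq(D)}$. Apply the AM–GM inequality.

(iii) Apply (i) to each coordinate. The triangle inequality in $\ell_{2/p}$ gives

$$\Big(\sum_{j=1}^d\sigma_p(g_j)^2\Big)^{p/2}\le\frac1n\sum_i\|g(z_i)-g(D)\|_2^p .$$

(iv) The case $\sigma=0$ follows from (i). Otherwise, let

$$\tau=\sigma(2n/\Lambda)^{1/p},\qquad B_i=\frac{q(z_i)-\mathbb Eq}{\tau},\qquad B_i'=B_i\mathbf 1\{|B_i|\le1\}.$$

Each of $\mathbb P(|B_i|>1)$, $\mathbb E(B_i')^2$ and $|\mathbb EB_i'|$ is at most $\mathbb E|B_i|^p\le\Lambda/(2n)$. By the Chernoff and Bernstein inequalities, except with probability at most $4e^{-\Lambda/6}$,

$$\#\{i:B_i\ne B_i'\}\le\Lambda,\qquad\|B'\|_2^2\le\Lambda,\qquad\Big|\sum_iB_i'\Big|\le\tfrac32\Lambda .$$

Since $\Lambda\ge40\log T$, a union bound over the $k$ queries costs at most $\beta$. Apply Theorem 5.3 with $y=(\mathbb Eq)\mathbf 1+\tau B'$ and $\mu=\mathbb Eq$. This gives

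$$|\hat q-\mathbb Eq|\le134\,\tau\Lambda/n\le268\,\sigma(\Lambda/n)^{1-1/p}.$$

**Optimality of (i).** Apply Theorem 4.1 with $y=(n/n')^{1/p}\mathbf 1_{[n']}$, so that every query has $\sigma_p\le1$. Take $n'=\lfloor\Lambda_0\rfloor$ for $p\le2$, and $n'=n$ for $p>2$. By Fact A.1(a), the error is $\Omega\big((\Lambda_0/n)^{\min\{1/2,\,1-1/p\}}\big)$.

**Optimality of (ii).** Take $y=\mathbf 1_{[n']}$ with $n'=\lfloor c_1^2\Lambda_0/(16\zeta^2)\rfloor$. The range of $\zeta$ ensures that $\Lambda_0\le n'\le n$. Replace each query $q$ by the counting query $(|q|+q)/2$. On the hard family, its count is $(n'+nq(D))/2\le n'$.

By Theorem 4.1, with probability at least $1/2$ some count has error at least $\frac{c_1}2\sqrt{\Lambda_0n'}$. The relative term accounts for at most $\zeta n'\le\frac{c_1}4\sqrt{\Lambda_0n'}$ of this. So the additive term must be at least $\frac{c_1}4\sqrt{\Lambda_0n'}=\Omega(\Lambda_0/\zeta)$. ∎
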